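# How Predictable Can an Efficient Voting Rule Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Micha and Shah showed that, in the worst case, positional scoring rules are very poor at predicting each other's outcomes from $k$ out of $n$ votes. How much can be gained if both the voting rule and the predictor may be redesigned?

We answer this for single-winner rules that never elect a Pareto dominated alternative. Let there be $m$ alternatives and let $\rho=k/n$. If the predictor sees who cast each sampled vote, the best worst-case accuracy is exactly $\rho+(1-\rho)/m$. Dictatorships are the only optimal rules precisely when $(1-1/m)(n-1)<k<n$. If the predictor sees only the votes, the optimum is $\rho/(1-(1-\rho)^m)+o(1)$ for fixed $m$ and large $n$. We also give an efficient, monotone perturbation of Borda count whose entire ranking can be predicted with accuracy nearly $1/m$ from a sample of size independent of $n$. For fixed $m$ and $k=o(n)$, this is asymptotically optimal.

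## 1 Introduction

A poll sees some of the votes and tries to name the outcome that a voting rule would produce from all of them. Micha and Shah [2020] measure its quality by the probability of success on the worst profile, when $k$ of the $n$ votes are sampled without replacement. They take both the rule and the predictor to be positional scoring rules. With at least seven alternatives, at least four voters, and $n-k$ odd, they show that the ranking of every such rule except plurality and veto is predicted with accuracy zero. For those two rules, the accuracy in large elections is exponentially small in $m^2$ when $k/n$ is bounded away from one.

These results leave two ways to do better. We could use a cleverer predictor, or we could adopt a rule designed to be predicted. Indeed, one of the questions with which Micha and Shah begin is which rules admit good predictions. A constant rule does, so some requirement is needed. We impose only Pareto efficiency, and ask: *how predictable can an efficient rule be?*

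### Our Results

We consider rules that return one winner or one ranking, and we allow arbitrary randomized predictors. Let $\rho=k/n<1$. In asymptotic statements, $m$ is fixed.

Section 3 concerns the winner. If the sample reveals the identities of the voters, the best accuracy over all efficient rules is
$$\alpha=\rho+\frac{1-\rho}{m}$$
for all $n$, $m$ and $k$ (Theorem 1). For example, with five alternatives and 3% of the votes, no efficient rule can be predicted with worst-case accuracy above 22.4%, while a blind guess achieves 20%. Dictatorships attain $\alpha$. They are the only efficient rules that do so if and only if $k>(1-1/m)(n-1)$ (Theorem 2).

If the sample reveals only the votes, as in the model of Micha and Shah, the best accuracy is $\beta+o(1)$ as $n\to\infty$, where
$$\beta=\frac{\rho}{1-(1-\rho)^m}=\Big(\sum_{j=0}^{m-1}(1-\rho)^j\Big)^{-1}$$
(Theorem 3). If the rule must also respect pairwise majorities of size $(1-\varepsilon)n$ for a fixed $\varepsilon>0$, the accuracy falls to $1/m+o(1)$ as soon as $n-k\to\infty$ (Theorem 4).

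Section 4 concerns rankings, again when only the votes are revealed. As $n-k\to\infty$, no predictor achieves more than $1/m!+o(1)$ for a fixed positional scoring rule (Proposition 1). Yet an arbitrarily fine rounding of the scores gives an anonymous and monotone rule whose ranking is predicted with accuracy tending to $1/m$ as $k$ grows (Theorem 5). Rounded Borda count is efficient. Hence, when $k\to\infty$ and $k=o(n)$, the best efficient rule makes its whole ranking asymptotically as predictable as any efficient rule makes its winner (Corollary 1).

### Related Work

The closest work is that of Micha and Shah [2020], whose negative results restrict both the rule and the predictor to one family. Dey and Bhattacharyya [2015] obtain accurate predictions by assuming a large margin of victory, and De, Kar, and Sanyal [2026] do so for district elections. We assume no margin. Mossel [2020] surveys the search for the most predictable rule under uniformly random votes, which is an average-case question.

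Our methods are closest to those of replicable learning. Chase, Moran, and Yehudayoff [2023] and Dixon et al. [2023] use fixed-point theorems to find arbitrarily close distributions on which a learner must give different answers. Their samples are i.i.d., and Chase et al. show that the optimal success probability is zero or the reciprocal of an integer. This is the analogue of our limit $\rho\to0$. In a finite electorate, the smallest perturbation is one vote, which the sample may detect. Our exact formulas therefore need control over which votes change, and in which direction.

Sperner's lemma is also applied to neighboring inputs in distributed set agreement (Chaudhuri 1993), and topological arguments have a long history in social choice (Baryshnikov 1993). Finally, it is known that $d$ estimates can be rounded so that only $d+1$ outcomes are locally possible (Hoza and Klivans 2018; Goldreich 2019; Vander Woude et al. 2022). Theorem 5 uses this idea, with a rounding chosen to make the voting rule monotone.

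## 2 Preliminaries

Let $A=\{a_1,\ldots,a_m\}$ with $m\ge2$ be the alternatives, $[n]$ the voters, and $\mathcal L(A)$ the set of rankings. A *winner rule* maps each profile $\vec\sigma\in\mathcal L(A)^n$ to one alternative. A *ranking rule* maps it to one ranking. We return to ties in Section 5. A *dictatorship* always returns the top choice of a fixed voter.

For $0\le\varepsilon<1/2$, we say that $a$ *$\varepsilon$-dominates* $b$ if at least $(1-\varepsilon)n$ voters prefer $a$ to $b$. A winner rule is *$\varepsilon$-efficient* if it never returns an $\varepsilon$-dominated alternative. A ranking rule is $\varepsilon$-efficient if it puts $a$ above $b$ whenever $a$ $\varepsilon$-dominates $b$. For $\varepsilon=0$ we simply say *dominates* and *efficient*.

Let $1\le k\le n-1$, and let $K$ be a uniformly random set of $k$ voters. The *unlabelled sample* is the multiset of their votes. The *labelled sample* also records who cast each vote. A *predictor* $g$ is any randomized map from samples to outcomes. The *worst-case predictability* of a rule $f$ is
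$$\mathrm{acc}(f)=\max_g\min_{\vec\sigma}\Pr[g\text{ outputs }f(\vec\sigma)],$$
where $g$ receives the unlabelled sample of $\vec\sigma$. We define $\mathrm{acc}^+(f)$ in the same way for labelled samples.

Clearly $\mathrm{acc}(f)\le\mathrm{acc}^+(f)$. The two are equal for anonymous rules, because a predictor can attach uniformly random distinct labels itself. Taking the top alternative of a ranking rule preserves $\varepsilon$-efficiency and cannot decrease predictability. Upper bounds for winner rules therefore apply to ranking rules too.

We need a variant of Sperner's lemma. Its proof combines the standard acyclic carrier argument with the triangulation of Kuhn [1960]. For a finite set $J$ and an integer $T\ge1$, let
$$G(J,T)=\{t\in\{0,\ldots,T\}^J:\max_j t_j=T\}.$$

**Lemma 1.** *Let $c:G(J,T)\to A$. Suppose that for each nonempty $M\subseteq A$ there is a nonempty family $\mathcal Z_M$ of subsets of $J$, closed under taking subsets, such that:*

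1. *for some $j_M\in J$, $R\in\mathcal Z_M$ implies $R\cup\{j_M\}\in\mathcal Z_M$;*
2. *$\mathcal Z_M\subseteq\mathcal Z_{M'}$ whenever $M\subseteq M'$;*
3. *$c(t)\in M$ whenever $\mathrm{supp}(t)\in\mathcal Z_M$.*

*Then there are $t^1,\ldots,t^m\in G(J,T)$ with distinct values of $c$ such that each $t^{r+1}$ arises from $t^r$ by adding $1$ to one coordinate.*

*Proof.* View $Q=\{t\in[0,T]^J:\max_jt_j=T\}$ as a cell complex whose cells are the unit cubes, of all dimensions, of the integer grid. The points with support in $\mathcal Z_M$ form a subcomplex $Q_M$. The map $t\mapsto t/\|t\|_1$ is a support-preserving homeomorphism from $Q$ onto a simplex. By condition 1, it maps $Q_M$ onto a cone, so $Q_M$ is contractible.

We use chains with coefficients modulo 2. By induction on $|M|$, we choose a cubical chain $z_M$ of dimension $|M|-1$ in $Q_M$. For $|M|=1$, take any vertex. For $|M|\ge2$, the chain $\sum_{a\in M}z_{M\setminus\{a\}}$ lies in $Q_M$ by condition 2. If $|M|=2$, it is a sum of two vertices. Otherwise its boundary vanishes, because each $z_{M\setminus\{a,b\}}$ occurs there twice. In both cases, contractibility gives $z_M$ with
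$$\partial z_M=\sum_{a\in M}z_{M\setminus\{a\}}.$$

Kuhn's triangulation divides each $d$-dimensional cube into $d!$ simplices, consistently across faces. The vertices of each simplex form a path that increases the $d$ free coordinates one at a time. Let $\phi$ be the chain map that subdivides cubes in this way and then applies $c$ to the vertices, sending simplices with a repeated value to zero. Its values are chains in the simplex with vertex set $A$.

We claim that $\phi(z_M)$ is the face $[M]$. By condition 3, it is either $[M]$ or zero, and the claim holds for $|M|=1$. For larger $M$, induction gives $\partial\phi(z_M)=\sum_{a\in M}[M\setminus\{a\}]\ne0$, which proves the claim.

Hence some simplex of some $(m-1)$-dimensional cube in $z_A$ receives all $m$ values. Its vertices form the required path. □

## 3 Worst-Case Predictability of the Winner

### Predicting from Labelled Samples

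A *rainbow path* for $f$ is a sequence of $m$ profiles with $m$ distinct winners, in which consecutive profiles differ in exactly one vote.

**Lemma 2.** *Every efficient winner rule has a rainbow path.*

*Proof.* For $t\in G(A,n)$, form a profile as follows. Voter $i$ puts the alternatives $a$ with $t_a\ge i$ above all others, and orders each of the two groups by index. Let $c(t)$ be the winner of this profile, and let $\mathcal Z_M$ consist of the subsets of $M$.

If $\mathrm{supp}(t)\subseteq M$, then an alternative with $t_a=n$ dominates everything outside $M$, so $c(t)\in M$. Thus Lemma 1 applies. Increasing $t_a$ from $i-1$ to $i$ affects only voter $i$, so the resulting profiles form a rainbow path. □

**Theorem 1.** *Every efficient winner rule satisfies $\mathrm{acc}^+(f)\le\alpha$, with equality for dictatorships. More generally, if $K$ has any distribution that does not depend on the profile, the optimum is $p+(1-p)/m$, where $p=\max_i\Pr[i\in K]$.*

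*Proof.* Take a rainbow path $\vec\sigma^1,\ldots,\vec\sigma^m$ with winners $w_1,\ldots,w_m$. Let $i_r$ be the voter who changes between $\vec\sigma^r$ and $\vec\sigma^{r+1}$.

Fix $K$, and cut the path at every step with $i_r\in K$. This divides it into *runs*. Within a run, the labelled sample is constant and the winners are distinct, so the success probabilities sum to at most one. Therefore
$$\sum_{r=1}^m\Pr[g\text{ outputs }w_r\text{ on }\vec\sigma^r\mid K]\le1+|\{r:i_r\in K\}|.\tag{1}$$
The right side has expectation at most $1+(m-1)p$. Dividing by $m$ gives the upper bound.

For equality, make a voter who is sampled with probability $p$ the dictator. Output her top choice if she is sampled, and guess uniformly otherwise. □

In particular, Theorem 1 covers independent participation with voter-specific probabilities, a model that Micha and Shah proposed for future study. We now return to uniform $K$ and determine when the optimum forces a dictator.

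**Theorem 2.** *Dictatorships are the only efficient winner rules with $\mathrm{acc}^+(f)=\alpha$ if and only if $k>(1-1/m)(n-1)$.*

*Proof.* **Large $k$.** Suppose $k>(1-1/m)(n-1)$, and let $g$ predict an efficient rule $f$ with worst-case accuracy $\alpha$. For distinct voters $i$ and $j$,
$$\Pr[i\in K,\ j\notin K]=(1-\rho)\frac{k}{n-1}>1-\alpha.\tag{2}$$
Also, (1) must be an equality for every rainbow path and every $K$. So on each run, $g$ outputs one of the winners of that run with probability one.

We first show that only one voter changes along a rainbow path. Suppose otherwise. Let $i=i_1$, let $r$ be the first index with $i_r\ne i$, and put $j=i_r$. Obtain $\vec\tau$ from $\vec\sigma^1$ by giving voter $j$ her vote in $\vec\sigma^{r+1}$.

- If $i\in K$ and $j\notin K$, then $\vec\tau$ has the same sample as $\vec\sigma^1$, which forms a run by itself. So $g$ outputs $w_1$.
- If $j\in K$ and $i\notin K$, then $\vec\tau$ has the same sample as $\vec\sigma^{r+1}$, whose run excludes $\vec\sigma^1$. So $g$ does not output $w_1$.

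Whatever $f(\vec\tau)$ is, $g$ errs throughout one of these two events. By (2), this contradicts its accuracy.

Call a maximal set of profiles that agree outside voter $i$ an *$i$-line*. By Lemma 2 and the above, $f$ takes all $m$ values on some $i$-line. Every profile $\vec\sigma$ on this line begins a rainbow path inside the line. Hence $g$ outputs $f(\vec\sigma)$ on $\vec\sigma$ whenever $i\in K$.

Now change the vote of some $j\ne i$ to obtain $\vec\sigma'$. On $\vec\sigma'$, the predictor still outputs $f(\vec\sigma)$ whenever $i\in K$ and $j\notin K$. By (2), $f(\vec\sigma')=f(\vec\sigma)$. So each neighboring $i$-line carries the same values, and we can repeat the argument there. It follows that $f$ depends only on the vote of $i$. Efficiency on unanimous profiles makes $i$ a dictator.

**Small $k$.** Suppose $k\le(1-1/m)(n-1)$. Let $f$ return $a_1$ if voter 2 ranks it first, and the top choice of voter 1 otherwise. This rule is efficient and is not a dictatorship. Since $\Pr[1,2\notin K]=(1-\rho)(1-\frac{k}{n-1})$, there is $\lambda\in[0,1]$ with $\lambda\Pr[1,2\notin K]=(1-\rho)/m$. The predictor tries the following in order.

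1. If voter 2 is sampled and ranks $a_1$ first, output $a_1$.
2. If voter 1 is sampled, output her top choice.
3. If neither is sampled, output $a_1$ with probability $\lambda$.
4. If nothing has been output, choose uniformly from $A\setminus\{a_1\}$.

If voter 2 ranks $a_1$ first, steps 1 and 3 contribute $\rho$ and $(1-\rho)/m$ to the accuracy. Otherwise step 2 contributes $\rho$, and steps 3 and 4 together output each alternative with probability $(1-\rho)/m$. So $\mathrm{acc}^+(f)=\alpha$. □

### Predicting from Unlabelled Samples

Without labels, the predictor cannot recognize a dictator. An asymptotically optimal rule is instead the *priority rule* $f_{\mathrm{pri}}$, which returns the lowest-indexed alternative that some voter ranks first. It is anonymous and efficient.

**Theorem 3.** *For all $n$, $m$ and $k$, we have $\mathrm{acc}(f_{\mathrm{pri}})\ge\beta$. For fixed $m$, every efficient winner rule satisfies $\mathrm{acc}(f)\le\beta+o(1)$ as $n\to\infty$, uniformly in $f$ and $k$.*

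For the upper bound, we need a path along which rare votes are added but never removed. The *count vector* $x$ of a profile records the number $x_\sigma$ of voters with each ranking $\sigma$.

**Lemma 3.** *There are $C,\gamma>0$, depending only on $m$, such that the following holds for all large $n$. Let $h$ assign an undominated alternative to each count vector of total $n$. Then there are count vectors $x^1,\ldots,x^m$ with distinct values of $h$, and a set $H\subseteq\mathcal L(A)$, such that for every $r$:*

1. *$\|x^r-x^m\|_1\le C$;*
2. *$x^r_\sigma\ge\gamma n$ for $\sigma\in H$;*
3. *$x^r_\sigma\le x^m_\sigma$ for $\sigma\notin H$, and $\sum_{\sigma\notin H}(x^m_\sigma-x^r_\sigma)\le m-r$.*

*Proof.* Let $T=\lfloor n/m!\rfloor$. For $t\in G(\mathcal L(A),T)$, put $q_\sigma=\max(t_\sigma-T/2,0)$, so that $\|q\|_1\ge T/2$. The vector
$$\tilde x(t)=t+(n-\|t\|_1)\frac{q}{\|q\|_1}$$
has total $n$. Round its non-integer coordinates up or down, preserving the total, to obtain $x(t)$. Then $x_\sigma(t)\ge t_\sigma$, with equality if $t_\sigma\le T/2$. In particular, $x(t)$ and $t$ have the same support.

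Let $c(t)=h(x(t))$. Put a set $R$ of rankings in $\mathcal Z_M$ if there is an $a\in M$ that every ranking in $R$ places above all of $A\setminus M$. These families are closed under subsets and increase with $M$. Any ranking with $M$ in its top $|M|$ positions can serve as $j_M$. If $\mathrm{supp}(t)\in\mathcal Z_M$, then everything outside $M$ is dominated in $x(t)$, so $c(t)\in M$.

Lemma 1 now gives $t^1,\ldots,t^m$. Set $x^r=x(t^r)$ and $H=\{\sigma:t^m_\sigma>T/2\}$.

A unit step in $t$ changes $q/\|q\|_1$ by at most $4/T$ in $\ell_1$ norm. It therefore changes $\tilde x(t)$ by at most $2+4n/T\le2+8m!$. Rounding moves a vector by at most $m!$, which proves part 1. For $\sigma\in H$, we have $x^r_\sigma>T/2-m\ge n/(3m!)$ when $n$ is large, which proves part 2. For $\sigma\notin H$, we have $t^r_\sigma\le t^m_\sigma\le T/2$, and thus $x^r_\sigma=t^r_\sigma$. Part 3 follows because $t^m$ is reached from $t^r$ by $m-r$ increments. □

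Fix a predictor, and let $P_x(w)$ be the probability that it outputs $w$ on an unlabelled sample from the count vector $x$.

**Lemma 4.** *Fix $m$, $C$ and $\gamma>0$. Let $x,x'$ be count vectors of total $n$ with $\|x-x'\|_1\le C$. Suppose that $x_\sigma\ge\gamma n$ for $\sigma\in H$ and $x'_\sigma\ge x_\sigma$ for $\sigma\notin H$. Let $d=\sum_{\sigma\notin H}(x'_\sigma-x_\sigma)$. Then, as $n-k\to\infty$,*
$$P_{x'}(w)\ge(1-\rho)^dP_x(w)-o(1),$$
*where the error term depends only on $m$, $C$, $\gamma$ and $n-k$.*

*Proof.* Under $x$, the sample has count vector $y$ with probability $\prod_\sigma\binom{x_\sigma}{y_\sigma}/\binom nk$. For $\sigma\in H$, the unsampled count $u_\sigma=x_\sigma-y_\sigma$ is hypergeometric. Its mean is $(1-\rho)x_\sigma\ge\gamma(n-k)$, and its variance is at most its mean. By Chebyshev's inequality, with probability $1-o(1)$ all these counts are within a factor $1\pm(n-k)^{-1/3}$ of their means.

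Consider such a sample $y$, and write $\delta_\sigma=x'_\sigma-x_\sigma$. For $\sigma\in H$, since $|\delta_\sigma|\le C$,
$$\frac{\binom{x'_\sigma}{y_\sigma}}{\binom{x_\sigma}{y_\sigma}}=\frac{(x_\sigma+\delta_\sigma)!/x_\sigma!}{(u_\sigma+\delta_\sigma)!/u_\sigma!}=(1+o(1))(1-\rho)^{-\delta_\sigma}.$$
For $\sigma\notin H$, the ratio is at least one. Since $\sum_{\sigma\in H}\delta_\sigma=-d$, the sample $y$ is at least $(1-o(1))(1-\rho)^d$ times as likely under $x'$ as under $x$. Multiply by the probability that the predictor outputs $w$ on $y$, and sum over these samples. □

*Proof of Theorem 3.* We begin with the upper bound. If $n-k<\sqrt n$, then $\beta\ge\rho=1-o(1)$ and there is nothing to prove. Otherwise, fix an optimal predictor for $f$. For each count vector $x$, fix a profile with these counts, and let $h(x)$ be its winner. Lemmas 3 and 4 give
$$1=\sum_{r=1}^mP_{x^m}(h(x^r))\ge\sum_{r=1}^m(1-\rho)^{m-r}P_{x^r}(h(x^r))-o(1)\ge\frac{\mathrm{acc}(f)}{\beta}-o(1).$$

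For the lower bound, let $j$ be the lowest index of a top choice in the sample. Independently draw $I\in[m]$ with $\Pr[I=l]=\beta(1-\rho)^{m-l}$, and output $a_{\min(I,j)}$.

Suppose $f_{\mathrm{pri}}$ elects $a_i$, and fix a voter who ranks $a_i$ first. We always have $j\ge i$. The prediction is therefore correct if $I=i$, and also if $I>i$ and this voter is sampled. Its accuracy is at least
$$\beta(1-\rho)^{m-i}+\rho\sum_{l>i}\beta(1-\rho)^{m-l}=\beta.\qquad\square$$

The priority rule lets one voter overrule everyone else. The next result shows that, when many votes are unseen, any constant advantage over a blind guess requires that tiny minorities can prevail.

**Theorem 4.** *Fix $m$ and $\varepsilon>0$. As $n-k\to\infty$, every $\varepsilon$-efficient winner rule satisfies $\mathrm{acc}(f)\le1/m+o(1)$, uniformly in $f$.*

*Proof.* Reserve $b=\lfloor\varepsilon n/m!\rfloor$ voters for each ranking. This leaves $n'\ge(1-\varepsilon)n$ voters. For a count vector $x$ of total $n'$, let $h(x)$ be the winner of a fixed profile with counts $x+b\mathbf 1$. By $\varepsilon$-efficiency, $h(x)$ is undominated in $x$.

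Take $x^1,\ldots,x^m$ from Lemma 3. Every coordinate of $x^r+b\mathbf 1$ is $\Omega(n)$, so Lemma 4 applies with $H=\mathcal L(A)$ and $d=0$. Summing over $r$ as before gives $1\ge m\cdot\mathrm{acc}(f)-o(1)$. □

Plurality, Borda count and maximin, with any tie-breaking, are $\varepsilon$-efficient for $\varepsilon<1/m$, so Theorem 4 covers them.

## 4 Worst-Case Predictability of the Ranking

For rankings, a blind guess has accuracy $1/m!$. We first note that a better predictor alone cannot take a scoring rule appreciably beyond this.

**Proposition 1.** *Fix $m$ and a positional scoring rule. As $n-k\to\infty$, every predictor using unlabelled samples has accuracy at most $1/m!+o(1)$ on some profile where the rule returns a unique ranking.*

*Proof.* Let $s_1\ge\cdots\ge s_m$ be the scores, with $s_1>s_m$. Let the block $B_a$ consist of all rankings with $a$ on top. It gives equal scores to the other alternatives, and gives $a$ some $\Delta>0$ more. Fix an integer $c$ with $c\Delta>m!(s_1-s_m)$.

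For each ranking $\pi$, take $c(m-j)$ copies of $B_a$ when $a$ is in position $j$ of $\pi$. The number of these votes does not depend on $\pi$ or $n$. Complete all $m!$ profiles in the same way, using equally many copies of every ranking and fewer than $m!$ arbitrary votes.

The resulting count vector $x^\pi$ has $\pi$ as its unique outcome. These vectors are at distance $O(1)$ from each other, and all their coordinates are $\Omega(n)$. Comparing each of them with a fixed one by Lemma 4 gives $1\ge\sum_\pi P_{x^\pi}(\pi)-o(1)$. □

Changing the rule slightly does help. Call a ranking rule *monotone* if, whenever a voter moves $a$ up by one position, $a$ stays above every alternative that it was above in the outcome.

**Theorem 5.** *Let $1=s_1\ge\cdots\ge s_m=0$ be a scoring vector and let $\eta>0$. There is an anonymous and monotone ranking rule $f$ such that:*

1. *$f$ puts $a$ above $b$ whenever the average score of $a$ exceeds that of $b$ by at least $\eta$;*
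2. *$\mathrm{acc}(f)\ge(1-\delta)/m$ whenever $0<\delta<1$ and $k\ge2m^2\eta^{-2}\ln(2m/\delta)$.*

*Proof.* **The rule.** Let $v_a$ be the average score of $a$, divided by $\eta$. Choose $z\in\mathbb Z^A$ to minimize
$$\Phi_v(z)=\sum_{\{a,b\}\subseteq A}\big((v_a-z_a)-(v_b-z_b)\big)^2.$$
Among the minimizers, take one with lexicographically smallest $\ell(z)=(z_{a_j}-z_{a_m})_{j<m}$. This determines $z$ up to an additive constant. The rule sorts the alternatives by decreasing $z_a$, breaking ties by index. It is clearly anonymous.

Let $e$ be $v-z$ shifted to have mean zero, so that $\Phi_v(z)=m\|e\|_2^2$. Replacing $z_a$ by $z_a\pm1$ changes $\|e\|_2^2$ by $1-1/m\mp2e_a$. By optimality, $|e_a|\le(1-1/m)/2$. Hence
$$|(v_a-z_a)-(v_b-z_b)|\le1-1/m\quad\text{for all }a,b.\tag{3}$$
In particular, $v_a-v_b\ge1$ implies $z_a>z_b$, which proves part 1.

**The predictor.** Define $\hat v$ from the sample in the same way as $v$. Choose a uniformly random alternative $b$, and sort by decreasing $\lfloor\hat v_a-\hat v_b\rfloor$, breaking ties by index.

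The mean of $k$ values in $[0,1]$ sampled without replacement deviates from the population mean by at least $\xi$ with probability at most $2e^{-2k\xi^2}$ (Hoeffding 1963). Taking $\xi=\eta/(2m)$ shows that $\|\hat v-v\|_\infty<1/(2m)$ with probability at least $1-\delta$.

On this event, (3) shows that any two coordinates of $\hat v-z$ differ by less than one. With probability at least $1/m$, the chosen $b$ minimizes $\hat v_b-z_b$. In that case $\lfloor\hat v_a-\hat v_b\rfloor=z_a-z_b$ for every $a$, so the entire predicted ranking is correct.

**Monotonicity.** We use the lattice argument of Topkis [1978]. Suppose a voter moves $a$ up by one position, past $b$. Then $v$ becomes $v'=v+\lambda(\mathbf 1_a-\mathbf 1_b)$ for some $\lambda\ge0$. Let $z$ and $z'$ be the old and new roundings, normalized so that $z_a=z'_a=0$. For every $u$ with $u_a=0$,
$$\Phi_{v'}(u)-\Phi_v(u)=2m\lambda u_b+\text{a constant}.\tag{4}$$

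Each term of $\Phi_v(u)$ is a convex function of a difference of two coordinates, so $\Phi_v$ is submodular. Order the vectors $\Psi_v(u)=(\Phi_v(u),\ell(u))$ lexicographically, and write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Then
$$\Psi_{v'}(z\wedge z')-\Psi_{v'}(z')\le\Psi_v(z\wedge z')-\Psi_v(z')\le\Psi_v(z)-\Psi_v(z\vee z')\le0.$$
The first inequality uses (4). The second uses submodularity and the linearity of $\ell$. The third uses the optimality of $z$.

Since $z'$ is the unique normalized minimizer of $\Psi_{v'}$, we get $z\wedge z'=z'$, that is, $z'\le z$. No alternative has gained on $a$, as required. □

Combining this construction with Section 3 gives the following.

**Corollary 1.** *Fix $m$, and let $k\to\infty$.*

1. *If $0<\varepsilon\le1/(2m)$ is fixed and $n-k\to\infty$, the maximum of $\mathrm{acc}(f)$ over $\varepsilon$-efficient ranking rules tends to $1/m$.*
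2. *The maximum over all efficient ranking rules lies between $\max(\rho,1/m)-o(1)$ and $\beta+o(1)$. In particular, it tends to $1/m$ if $k=o(n)$.*

*Proof.* The upper bounds follow from Theorems 4 and 3, respectively.

Apply Theorem 5 to the Borda scores $s_j=(m-j)/(m-1)$ with $\eta=1/(2m)$. If $a$ $\varepsilon$-dominates $b$ and $\varepsilon\le1/(2m)$, then the average score of $a$ exceeds that of $b$ by at least $(1-\varepsilon)/(m-1)-\varepsilon\ge\eta$. So the rounded rule is $\varepsilon$-efficient. Its predictability is at least $(1-\delta)/m$ once $k\ge8m^4\ln(2m/\delta)$.

For the lower bound $\rho$, fix an order on $\mathcal L(A)$ and return the earliest ranking that occurs in the profile. This rule is efficient. Applied to the sample, it is correct whenever a fixed voter holding that ranking is sampled. □

## 5 Discussion

Our rules return a single outcome, whereas Micha and Shah allow ties and accept any refinement of them. Some limit on ties is necessary for a bound like ours: the rule that returns every undominated alternative is predicted perfectly by the top choice of any sampled voter.

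A mild limit suffices. Suppose a set-valued rule returns only undominated alternatives, and each returned alternative can be made the sole winner by changing at most $c$ votes. Take a rainbow path for any single-valued selection from the rule, and make these changes in each of its profiles. Each labelled sample is affected with probability at most $c\rho$. By (1), the worst-case probability of naming one of the tied winners is at most $\alpha+c\rho$.

Efficiency cannot be weakened to unanimity. Consider the rule that returns the common top choice when there is one, and $a_1$ otherwise. A coin toss between $a_1$ and a sampled voter's top choice predicts it with accuracy at least $1/2$ for every $m$.

Two gaps remain. The upper bound in Theorem 3 is asymptotic, and we do not know the exact optimum for each $n$. Also, for efficient ranking rules with $\rho$ a positive constant, Corollary 1 determines the optimum only up to a constant factor, since $\beta\le\frac{e}{e-1}\max(\rho,1/m)$. Is a ranking strictly harder to predict than a winner in this regime?

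## References

Baryshnikov, Y. 1993. Unifying impossibility theorems: A topological approach. *Advances in Applied Mathematics* 14(4):404–415.

Chase, Z.; Moran, S.; and Yehudayoff, A. 2023. Replicability and stability in learning. arXiv:2304.03757.

Chaudhuri, S. 1993. More choices allow more faults: Set consensus problems in totally asynchronous systems. *Information and Computation* 105(1):132–158.

De, K.; Kar, D.; and Sanyal, S. 2026. Query-efficient winner prediction in district-based elections. arXiv:2610.00577.

Dey, P., and Bhattacharyya, A. 2015. Sample complexity for winner prediction in elections. In *Proceedings of AAMAS*, 1421–1430.

Dixon, P.; Pavan, A.; Vander Woude, J.; and Vinodchandran, N. V. 2023. List and certificate complexities in replicable learning. arXiv:2304.02240.

Goldreich, O. 2019. Multi-pseudodeterministic algorithms. *Electronic Colloquium on Computational Complexity*.

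Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Hoza, W. M., and Klivans, A. R. 2018. Preserving randomness for adaptive algorithms. In *Proceedings of APPROX/RANDOM*.

Kuhn, H. W. 1960. Some combinatorial lemmas in topology. *IBM Journal of Research and Development* 4(5):518–524.

Micha, E., and Shah, N. 2020. Can we predict the election outcome from sampled votes? In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*.

Mossel, E. 2020. Probabilistic aspects of voting, intransitivity and manipulation. arXiv:2012.10352.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

Vander Woude, J.; Dixon, P.; Pavan, A.; Radcliffe, J.; and Vinodchandran, N. V. 2022. The geometry of rounding. arXiv:2211.02694.
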